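# Round Complexity of Asynchronous Byzantine-Robust Distributed Learning without Trusted Client Identities

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study distributed learning in which each of $r$ regular clients is active with probability $\gamma$ per round, $q$ omniscient Byzantine clients may act in every round, and the server cannot verify who sent a message. The analysis of AsynRSA-VR by Zhu, Huang, Zhao and Xu covers this setting, and we ask how far any algorithm can improve on it. The losses are smooth and $\mu$-strongly convex, with gradient norms at most $G$ at the optimum. Suppose that $q\ge2$, $\gamma r\ge\ln r$ and $192q/r\le\varepsilon\le c\min\{1,q/(\gamma r)\}$, where $c$ is a small absolute constant. With unrestricted messages and computation, the number of rounds necessary and sufficient for error $\varepsilon G/\mu$ is
$$\frac{\ln(1/\varepsilon)}{\gamma}\left(\Theta\Big(\frac{q}{\varepsilon\gamma r}\Big)\right)^{q}.$$
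Thus accuracy of order $q/r$ is attainable, but going much below $q/(\gamma r)$ takes exponentially many rounds in $q$. The lower bound holds for scalar quadratics without gradient noise, even if clients create pseudonyms and sign their messages.

## I. Introduction

In distributed learning, a central server trains a model on data held by many clients, some of which may be Byzantine. When clients are only occasionally available, the strength of the attack can be measured in two ways. The ratio of Byzantine to regular *clients* is $q/r$, whereas the ratio of Byzantine to regular *messages* can be $q/(\gamma r)$. For small $\gamma$ these are far apart, so it matters which one governs the error.

Regularization-based methods such as RSA [2] bound the influence of every message. Zhu et al. [1] extended RSA to random participation, added variance reduction, and proved linear convergence to an error ball that grows as $\gamma$ decreases. Their server keeps no record of senders, and their proof uses only that at most $q$ messages per round are malicious. Their guarantee therefore needs no client authentication.

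Existing lower bounds give error floors in terms of the fraction of Byzantine clients [3], [4], together with polynomial oracle complexities [5]. Under partial participation, Malinovsky et al. [6] tolerate rounds with a Byzantine majority. Otsuka et al. [7] obtain a floor independent of $\gamma$ by caching one vector for each identified client. Dahan and Levy [8] instead work with the fraction of Byzantine updates, for homogeneous data, and strategic participation is discussed in [9]. The impossibility result for permutation-invariant methods in [10] is driven by gradient noise and is circumvented by momentum. To our knowledge, the accuracy attainable in a given number of rounds with heterogeneous data and no trusted identities has not been determined.

**Our contributions.** We show that the best accuracy moves from $q/(\gamma r)$ to $q/r$ as the number of rounds $K$ grows, at the rate $(\gamma K)^{-1/q}$ up to a logarithm. For $q\ge2$ and $\gamma r\ge\ln r$, Theorems 1 and 2 determine this trade-off, including the logarithm, up to absolute constants in the accuracy. For all $1\le q<r$, Theorem 3 determines up to a constant factor when the clients first become useful to the server in the worst case.

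The upper bound builds on Douceur's observation [11] that identities must be validated simultaneously. The server cannot summon clients, so it waits for chance co-occurrences. The lower bound combines the two-instance argument of [3], [4], the idea of quiet planting [12], and the second-moment method [13]. Its new ingredient is an activation schedule, built by polynomial interpolation, under which $q$ machines pass for many more independent clients.

## II. Problem Formulation and Algorithm Design

As in [1], the server holds a regularizer $f_0$, and each regular client $i\in\mathcal R$ holds a loss $f_i$, with $|\mathcal R|=r$. The goal is to find
$$x^*=\arg\min_{x\in\mathbb R^d}\ f_0(x)+\sum_{i\in\mathcal R}f_i(x).\tag{1}$$
Norms are Euclidean, and $1\le q<r$. The system operates as follows.

- **Participation.** Each regular client is active with probability $\gamma\in(0,1]$, independently across clients and rounds. In each round the server holds one session with every active regular client and at most $q$ sessions with the attacker.
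- **No trusted identities.** Sessions appear in random order and carry no trusted label. Regular clients run a common program on their own data, with private randomness and no shared secret, and talk only to the server. They may keep state, choose pseudonyms and sign messages.
- **Attacker.** The attacker knows the losses, the past, and the activity and messages of the current round. It does not know future activity.

Message length and computation are unrestricted unless stated otherwise, and all problem parameters are known. AsynRSA-VR is an algorithm in this model.

Our algorithm works in phases. During a phase, each regular client repeats one message, made of a tag and a payload, whenever it is active. Let $M_k$ be the set of distinct messages received in round $k$. A set $H$ of received messages is a **roster** if
$$|H|\le r\quad\text{and}\quad |M_k\setminus H|\le q\ \text{ for every round $k$ of the phase}.\tag{2}$$
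A roster always exists, because the received regular messages form one.

The payloads come from the norm penalty of [1], [2]. With $G$ as in Assumption 2 below, let
$$z_i(x)=\arg\min_z\ f_i(z)+2G\|x-z\|,\qquad u_i(x)=\nabla f_i(z_i(x)).\tag{3}$$

**Algorithm 1: Penalized Aggregation with Co-occurrence Filtering**

*Regular client $i$:*
1. Draw a random tag of $2\lceil\log_2r\rceil+2$ bits.
2. In phase $0$, send the tag and the payload $a_i=\arg\min f_i$.
3. In phase $t\ge1$, receive $x^{t-1}$ and send the tag and the payload $u_i(x^{t-1})$.

*Central server:*
1. Run each phase for $K_0$ rounds, then choose any roster $H$ for it.
2. After phase $0$, let $x^0$ be a payload in $H$ that is within $2G/\mu$ of the payloads of more than $r/2$ messages in $H$. If there is none, set $x^0=0$.
3. After phase $t=1,\dots,T$, project the payloads in $H$ onto the ball of radius $2G$ about $0$. With $\hat u$ their sum, set
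$$x^t=x^{t-1}-\frac{\nabla f_0(x^{t-1})+\hat u}{(r+1)L}.$$

## III. Convergence Analysis

**Assumption 1.** *The functions $f_0$ and $f_i$, $i\in\mathcal R$, are $\mu$-strongly convex with $L$-Lipschitz gradients. We write $\kappa=L/\mu$.*

**Assumption 2.** *For a given $G>0$, we have $\|\nabla f_i(x^*)\|\le G$ for all $i\in\mathcal R$.*

Assumption 2 is the exact-penalty condition of [1, Lemma 1] for $p=2$, with $G=\lambda$.

An algorithm is **$\varepsilon$-accurate** if its output satisfies $\|\hat x-x^*\|\le\varepsilon G/\mu$ with probability at least $3/4$, for every instance satisfying Assumptions 1 and 2 and every attack. Let $K^*(\varepsilon)$ be the least number of rounds of such an algorithm. Define
$$\pi(m)=\Pr[\mathrm{Bin}(m,\gamma)>q].$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, if $q\ge2$, $\gamma r\ge\ln r$ and $0<\varepsilon\le c\min\{1,q/(\gamma r)\}$, then*
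$$K^*(\varepsilon)>\frac{\ln(1/\varepsilon)}{\gamma}\left(\frac{c\,q}{\varepsilon\gamma r}\right)^q.\tag{4}$$
*This holds in every dimension, already for quadratics with Hessian $\mu I$ and $\|x^*\|\le G/\mu$. Moreover, for all $q$ and $\gamma$, $K^*(\varepsilon)=\infty$ if $\varepsilon<q/(4r)$.*

*Proof.* See Appendix I. □

The last assertion is the usual heterogeneity floor; the new part is (4). The matching upper bound rests on the following lemma.

**Lemma 1.** *Let $q<m\le r$ and $\delta\in(0,1)$. Suppose the regular messages of a phase form a set $W$ of $r$ distinct elements, and*
$$K_0\ge\frac8\gamma\,\ln\Big(\frac{er}{m\delta}\Big)\max\Big\{1,\frac{24q}{\gamma m}\Big\}^q.\tag{5}$$
*Then, with probability at least $1-\delta$, every roster $H$ satisfies $|H\setminus W|\le|W\setminus H|<m$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for all $q\ge1$, $\gamma\in(0,1]$ and $192q/r\le\varepsilon\le1/2$,*
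$$K^*(\varepsilon)\le C\,\frac{\ln(1/\varepsilon)}{\gamma}\max\Big\{1,\frac{Cq}{\varepsilon\gamma r}\Big\}^q.\tag{6}$$
*This bound is attained by a one-phase version of Algorithm 1 in which clients upload their losses. Algorithm 1 itself, whose messages contain one tag and one vector, is $\varepsilon$-accurate within $O(\kappa\ln(\kappa/\varepsilon))$ times the bound (6).*

*Proof.* See Appendix II for both statements. □

**Remark 1.** Where both theorems apply, they say that
$$\varepsilon=\Theta\left(\frac{q}{\gamma r}\Big(\frac{\ln(1/\varepsilon)}{\gamma K^*(\varepsilon)}\Big)^{1/q}\right),$$
with absolute constants. Algorithm 1 loses only the $q$-th root of $O(\kappa\ln(\kappa/\varepsilon))$ in this relation.

**Remark 2.** Theorem 1 limits every guarantee of the form proved in [1]. Under its hypotheses, suppose that on the hard instances the server's model after $k$ rounds satisfies
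$$\mathbb E\|x^k-x^*\|^2\le\frac{G^2}{\mu^2}\Big(A(1-\varrho)^k+\frac{\varepsilon^2}8\Big),\qquad A\ge1,\quad 0<\varrho\le1.$$
By Markov's inequality, the method reaches accuracy $\varepsilon$ within $(3+\ln A)\ln(1/\varepsilon)/\varrho$ rounds. Hence
$$\varrho\le(3+\ln A)\,\gamma\Big(\frac{\varepsilon\gamma r}{cq}\Big)^q.$$
Linear convergence to a ball of radius much smaller than $Gq/(\mu\gamma r)$ therefore forces a rate exponentially small in $q$. Variance reduction cannot help, since the hard instances have no gradient noise.

Regularization-based methods are often motivated by the absence of a condition on the Byzantine proportion. Since $\|\nabla f_0(x^*)\|\le rG$, a server that ignores all clients and outputs $\arg\min f_0$ is already $r$-accurate. The next theorem says when it can first do better.

**Theorem 3.** *For all $1\le q<r$, $\gamma\in(0,1]$ and $3\le\varepsilon<r$,*
$$\frac1{4\pi(r)}\le K^*(\varepsilon)\le\Big\lceil\frac2{\pi(r)}\Big\rceil.$$

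*Proof.* See Appendix III. □

**Remark 3.** If $q\ge2\gamma r$, the Chernoff bound gives $\pi(r)\le(e/4)^{\gamma r}$. No algorithm then improves on ignoring the clients for exponentially many rounds in $\gamma r$, even when $q/r$ is tiny.

**Remark 4.** The lower bounds on rounds do not apply if identities are authenticated, or if Byzantine clients are forced to participate with probability $\gamma$. The upper bounds count rounds only. Local problems are solved exactly, and we do not claim an efficient way to find a roster.

## IV. A Numerical Example

The constants in Theorems 1 and 2 are far from optimized. However, the simple attack (7) in Appendix I already has a large effect at moderate sizes. Take $r=10^4$ and $\gamma=0.01$, so that about $100$ regular clients are active per round.

For $q=20$ we have $\pi(400)\le4^{21}/21!<10^{-7}$. Twenty machines can thus imitate $400$ clients for a million rounds, within total variation distance $0.1$. By Lemma 2 below, every algorithm then has, on some instance, error at least $0.01\,G/\mu$ with probability at least $0.4$. This is twenty times the floor $qG/(4\mu r)$.

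For $q=200$, under $2\%$ of the population, Theorem 3 shows that no algorithm improves on the worst-case guarantee of $\arg\min f_0$ within $10^{16}$ rounds.

## V. Conclusions

Without trusted identities, the message ratio $q/(\gamma r)$ governs the accuracy that can be reached quickly, while the client ratio $q/r$ governs the accuracy that can be reached eventually. We determined the trade-off between them for $q\ge2$ and $\gamma r\ge\ln r$. The sharp trade-off for $q=1$ remains open, as does the question of whether a computationally efficient server can attain (6).

## Appendix I: Proof of Theorem 1

**Reduction to imitation.** A *schedule* lists the active sets of a group of clients over $K$ rounds. Consider a group $[n]$ in which the attacker controls a uniformly random $m$-subset $S$ and the other members are regular. We say that the attacker can *$\delta$-imitate $m$ of $n$ clients* if it can activate at most $q$ members of $S$ per round so that the schedule, averaged over $S$, is within total variation distance $\delta$ of the schedule of $n$ regular clients.

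The simplest attack activates the members of $S$ independently with probability $\gamma$, and stays silent whenever more than $q$ are drawn. It achieves
$$\delta\le K\pi(m).\tag{7}$$

**Lemma 2.** *Let $1\le m\le r$ and $n=\lfloor(r+m)/2\rfloor$. Suppose the attacker can $\delta$-imitate $m$ of $n$ clients. Then every $K$-round algorithm has, on some instance, error at least $mG/(4\mu r)$ with probability at least $1/2-\delta$. If $m=r$, the same holds with error $rG/\mu$.*

*Proof.* Fix a unit vector $v$, and let $f^\pm(x)=\frac\mu2\|x\mp av\|^2$ and $f_0(x)=\frac\mu2\|x\|^2$. Instance $+$ has $n$ regular clients with loss $f^+$, $n-m$ with loss $f^-$, and $r-2n+m\in\{0,1\}$ with loss $f_0$. Instance $-$ exchanges the signs. The optima are $\pm\frac{ma}{r+1}v$.

For $a=G/(2\mu)$, Assumption 2 holds and $mG/(4\mu r)\le\|x^*\|\le G/\mu$. If $m=r$, we may instead take $a=(r+1)G/\mu$. Then every regular gradient at $x^*$ has norm $G$, and $\|x^*\|=rG/\mu$.

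In each instance, the attacker completes the smaller group to size $n$ with $m$ virtual clients. They run the regular program with that group's loss and follow the imitating schedule. Labels within a group are invisible to the server, so we may take $S$ to be uniformly random.

Compare this with a reference system having $n$ regular clients of each sign, the possible client with loss $f_0$, and no attacker. In all three systems, the output is the same randomized function of the schedules. Hence its law in either instance is within $\delta$ of its reference law.

In the reference system, one of the events $\langle\hat x,v\rangle\le0$ and $\langle\hat x,v\rangle\ge0$ has probability at least $1/2$. The first forces error at least $\|x^*\|$ in instance $+$, and the second does so in instance $-$. □

Taking $m=q$ in (7) gives $\delta=0$, which proves the last assertion of Theorem 1.

To prove (4), the imitation must continue after many rounds in which more than $q$ of $m$ independent clients would have been active. We achieve this by correlating the virtual clients with the regular ones.

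**A law for the activation counts.** Let $q\ge2$, $\gamma<1$ and $m<n/2$. Put
$$\gamma'=-\ln(1-\gamma),\quad\theta=\gamma'm,\quad\eta=\gamma'(n-m),\quad N_0=\frac{(q-1)\eta}{32\,\theta}.$$
Let $P$ be the joint law of independent counts $h\sim\mathrm{Poi}(\eta)$ and $y\sim\mathrm{Poi}(\theta)$.

**Lemma 3.** *If $\theta\le(q-1)/32$, there is a probability law $Q=P+D$ on pairs $(h,y)$ such that:*

*(a) $h\sim\mathrm{Poi}(\eta)$ under $Q$;*

*(b) $\sum_{h+y=N}D(h,y)=\sum_{h+y=N}y\,D(h,y)=0$ for every $N$;*

*(c) $Q(y>q)\le P(h+y>N_0)$;*

*(d) $w:=\sum_{h,y}D(h,y)^2/P(h,y)\le8\theta(e\theta/q)^q$.*

*Proof.* For $j\ge3$, define
$$R_j(X,Y)=X^j+jX^{j-1}(Y-X)+(Y-X)^2\sum_{i=0}^{j-2}(i+1)X^i.$$
This polynomial agrees with $Y^j$ in value and $Y$-derivative at $Y=X$. It also agrees with $Y^j$ at $Y=1$, because
$$(1-X)^2\sum_{i=0}^{j-2}(i+1)X^i=1-jX^{j-1}+(j-1)X^j.$$
Its total degree is at most $j$, and its degree in $Y$ is $2$. The absolute values of its coefficients sum to at most $1+2j+2j(j-1)=2j^2+1$.

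Call $(h,y)$ *bad* if $y>q$ and $h+y\le N_0$, and write $j=y-q+2$ for such a pair. Define $D$ by
$$\sum_{h,y}D(h,y)X^hY^y=\sum_{(h,y)\text{ bad}}P(h,y)\,X^hY^{q-2}\big(R_j(X,Y)-Y^j\big).\tag{8}$$
The right side vanishes at $Y=1$. This gives (a) and shows that $Q$ has total mass one. The right side and its $Y$-derivative vanish at $Y=X$, which gives (b). Among pairs with $y>q$, we have $D=-P$ on the bad ones and $D=0$ on the others, which gives (c).

We next show that $|D|\le P$, so that $Q\ge0$. A monomial $X^iY^l$ of $R_j$ makes a bad pair $(h,y)$ contribute to $(h',y')=(h+i,\,q-2+l)$. Here $h'\le N_0$ and $y-y'=j-l\ge\max\{i,j-2\}$. The hypothesis gives $N_0\ge\eta$, so
$$\frac{P(h,y)}{P(h',y')}\le\Big(\frac{N_0}\eta\Big)^i\Big(\frac\theta{q-1}\Big)^{j-l}\le32^{-(j-l)}\le32^{2-j}.$$
Given $(h',y')$ and $j$, each monomial corresponds to at most one bad pair. Hence, for $y'\le q$,
$$|D(h',y')|\le P(h',y')\sum_{j\ge3}(2j^2+1)32^{2-j}\le P(h',y').$$

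Finally, $|D|\le P$ and (8) give
$$w\le\sum|D|\le\sum_{j\ge3}(2j^2+2)\frac{\theta^{q-2+j}}{(q-2+j)!}\le\frac{\theta^{q+1}}{(q+1)!}\sum_{j\ge3}(2j^2+2)32^{3-j}\le\frac{22\,\theta^{q+1}}{(q+1)!}.$$
Using $q+1\ge3$ and $q!\ge(q/e)^q$ yields (d). □

**The attack.** In each round, the attacker does the following with fresh randomness.

1. It assigns no tokens to inactive regular members of the group. It assigns each active one an independent $\mathrm{Poi}(\gamma')$ number of tokens, conditioned to be positive. Let $h$ be the total.
2. It draws $y\sim Q(\cdot\mid h)$ and places $y$ tokens independently and uniformly in $S$.
3. If $y\le q$, it activates the members of $S$ that hold a token. Otherwise it stays silent.

The token counts in step 1 are unconditionally i.i.d. $\mathrm{Poi}(\gamma')$. By (a), the pair $(h,y)$ therefore has law $Q$.

We analyze the *ideal* attack, which activates the token holders even when $y>q$. By (c), the real and ideal schedules differ with probability at most
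$$\delta_1=K\Pr[\mathrm{Poi}(\gamma'n)>N_0].\tag{9}$$

**Bounding the distance for the ideal attack.** List the holders of the $N=h+y$ tokens of a round in uniformly random order. This gives a word $U\in[n]^N$ whose set of letters is the active set.

If $Q$ were replaced by $P$, then $N$ would be $\mathrm{Poi}(\gamma'n)$ and the letters would be i.i.d. uniform. Call this law $\mathbb P_0$. Its active set has the law of the active set of $n$ regular clients. The conditional law of $U$ given $(h,y)$ is the same under $P$ and $Q$. So, given $S$, the word has density $1+\Delta_S$ with respect to $\mathbb P_0$, where $\Delta_S=D(h,y)/P(h,y)$ and $y$ counts the letters in $S$.

Let $\nu=m/n$ and $\xi_t^S=(\mathbf 1[U_t\in S]-\nu)/\sqrt{\nu(1-\nu)}$. For fixed $N$, we have the orthonormal expansion
$$\Delta_S=\sum_{I\subseteq[N]}\beta_{N,I}\prod_{t\in I}\xi^S_t,$$
whose coefficients do not depend on $S$. By (b), the constant coefficient is zero and the linear coefficients sum to zero. The linear coefficients are equal by symmetry, so $\beta_{N,I}=0$ whenever $|I|\le1$.

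For two $m$-subsets $S$ and $S'$, the correlation of $\xi_t^S$ and $\xi_t^{S'}$ is
$$\rho=\frac{|S\cap S'|-m\nu}{m(1-\nu)}.$$
Independence of the letters and $\mathbb E_0\Delta_S^2=w$ give
$$\mathbb E_0[\Delta_S\Delta_{S'}]=\mathbb E_N\sum_{|I|\ge2}\beta_{N,I}^2\,\rho^{|I|}\le w\rho^2.$$
Let $\chi^2$ be the chi-square divergence from $\mathbb P_0^{\otimes K}$ of the law of the $K$ words, averaged over $S$. With $S$ and $S'$ independent and uniform,
$$1+\chi^2=\mathbb E_{S,S'}\big(1+\mathbb E_0[\Delta_S\Delta_{S'}]\big)^K\le\mathbb E\,e^{Kw\rho^2}.\tag{10}$$

Let $\ell=\ln\frac{1-\nu}\nu$. We use two published inequalities.

- For continuous convex $\varphi$, the hypergeometric variable $|S\cap S'|$ satisfies $\mathbb E\varphi(|S\cap S'|)\le\mathbb E\varphi(\mathrm{Bin}(m,\nu))$ [14, Theorem 4].
- A Bernoulli$(\nu)$ variable $B$ satisfies $\mathbb Ee^{t(B-\nu)}\le\exp\big((1-2\nu)t^2/(4\ell)\big)$ for all real $t$ [15], [16].

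Since $1-2\nu\le(1-\nu)^2$, they imply $\mathbb Ee^{t\rho}\le e^{t^2/(4m\ell)}$. Let $Z$ be an independent standard Gaussian. If $Kw<m\ell$, then
$$\mathbb Ee^{Kw\rho^2}=\mathbb Ee^{\sqrt{2Kw}\,Z\rho}\le\mathbb Ee^{KwZ^2/(2m\ell)}=\Big(1-\frac{Kw}{m\ell}\Big)^{-1/2}.$$
Total variation distance is at most $\frac12\sqrt{\chi^2}$. Combining this with (9) and (10), the real attack satisfies
$$Kw\le\frac{m\ell}{16}\quad\Longrightarrow\quad\delta\le\frac1{10}+\delta_1.\tag{11}$$

**Choosing the parameters.** Take $c=10^{-7}$, and let $K$ be at most the right side of (4). We may assume $4\varepsilon r\ge q$, since otherwise $K^*(\varepsilon)=\infty$. Set $m=\lfloor4\varepsilon r\rfloor+1$ and $n=\lfloor(r+m)/2\rfloor$. Then $q<m\le6\varepsilon r$, so
$$s:=\frac q{\gamma m}\ge10^6,\qquad b:=\frac rm\ge\frac1{6\varepsilon}\ge10^6,\qquad K\le\frac{\ln(1/\varepsilon)}\gamma(6cs)^q.$$
It follows that $n-m\ge r/3$ and $n\le2r/3$. Also $\gamma<1/s$, so $\gamma'\le2\gamma$ and $\theta\le2q/s\le(q-1)/32$. Thus Lemma 3 applies.

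We have $\ell\ge\ln(b/3)\ge\frac12\ln(1/\varepsilon)$, and (d) gives $w\le16\gamma m(2e/s)^q$. Therefore
$$Kw\le16\,m\ln(1/\varepsilon)(12ec)^q\le\frac{m\ell}{16}.$$

To bound $\delta_1$, note that $N_0\ge qb/192$ and $\gamma'n\le4qb/(3s)$. Hence $e\gamma'n/N_0\le256e/s\le s^{-1/2}$, and the Chernoff bound gives
$$\Pr[\mathrm{Poi}(\gamma'n)>N_0]\le(e\gamma'n/N_0)^{N_0}\le s^{-qb/384}.$$
Since $1/\varepsilon\le2r$ and $\ln r\le\gamma r=qb/s$, we also have
$$K\le2rs^q\le2e^{qb/s}s^q\le s^{qb/768}.$$
Thus $\delta_1\le s^{-qb/768}\le1/15$, and (11) gives $\delta\le1/6$.

By Lemma 2, on some instance the error is at least $mG/(4\mu r)>\varepsilon G/\mu$ with probability at least $1/3$. This proves (4). □

## Appendix II: Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** We first show that
$$-\ln(1-\pi(m))\ge\frac{\gamma m}8\min\Big\{1,\frac{\gamma m}{24q}\Big\}^q.\tag{12}$$
If $\gamma m\ge2q$, the Chernoff bound gives $1-\pi(m)\le e^{-\gamma m/8}$.

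Otherwise, form $q+1$ disjoint groups of size $t=\lfloor m/(q+1)\rfloor$. Since $\gamma t<2$, each group has an active member with probability at least $1-e^{-\gamma t}\ge\gamma t/3\ge\gamma m/(6(q+1))$. Using $(q+1)^{q+1}\le(4q)^q$, we obtain $\pi(m)\ge\frac{\gamma m}6\big(\frac{\gamma m}{24q}\big)^q$. This proves (12).

There are at most $(er/m)^m$ sets of $m$ regular clients. By (5), (12) and a union bound, with probability at least $1-\delta$ every such set has more than $q$ active members in some round. On this event, $|W\setminus H|\ge m$ would contradict (2). Finally, $|H|\le r=|W|$ gives $|H\setminus W|\le|W\setminus H|$. □

**Proof of Theorem 2.** Set $m=\lfloor\varepsilon r/96\rfloor$, so that $m>q$ and $m\ge\varepsilon r/192$. Set $T=\lceil12\kappa\ln(6/\varepsilon)\rceil$, and let $K_0$ be the least integer satisfying (5) with $\delta=1/(8(T+1))$.

The regular tags are distinct with probability at least $7/8$. Hence, with probability at least $3/4$, the conclusion of Lemma 1 holds in every phase. We work on this event.

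**Bounding the initial error.** Strong convexity gives $\|a_i-x^*\|\le G/\mu$. The roster contains more than $r/2$ regular messages and fewer than $r/2$ others. So every regular payload in it qualifies as $x^0$, and every qualifying payload is within $2G/\mu$ of some $a_i$. Therefore $\|x^0-x^*\|\le3G/\mu$.

**Bounding one step.** Fix $x$ with $E:=\|x-x^*\|\le3G/\mu$. Write $z_i=z_i(x)$, $u_i=u_i(x)$ and $g_i=\nabla f_i(x^*)$. Optimality in (3) gives $\|u_i\|\le2G$ and $\langle u_i,x-z_i\rangle=2G\|x-z_i\|$. Since $\|g_i\|\le G$,
$$\langle u_i-g_i,x-x^*\rangle\ge\langle\nabla f_i(z_i)-\nabla f_i(x^*),z_i-x^*\rangle+G\|x-z_i\|.$$
The first term on the right is at least $\mu\|z_i-x^*\|^2$ by strong convexity. It is also at least $\|u_i-g_i\|^2/L$ by cocoercivity. One of $\|z_i-x^*\|$ and $\|x-z_i\|$ is at least $E/2$, and $G\ge\mu E/3$. Thus
$$\langle u_i-g_i,x-x^*\rangle\ge\max\Big\{\frac{\mu E^2}6,\ \frac{\|u_i-g_i\|^2}L\Big\}.\tag{13}$$
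The same bound holds for $u_0=\nabla f_0(x)$ and $g_0=\nabla f_0(x^*)$.

Let $V=u_0+\sum_{i\in\mathcal R}u_i$. Since $g_0+\sum_{i\in\mathcal R}g_i=0$, summing (13) gives
$$\langle V,x-x^*\rangle\ge\max\Big\{\frac{(r+1)\mu E^2}6,\ \frac{\|V\|^2}{(r+1)L}\Big\}.$$
Consequently,
$$\Big\|x-\frac V{(r+1)L}-x^*\Big\|^2\le E^2-\frac{\langle V,x-x^*\rangle}{(r+1)L}\le\Big(1-\frac1{6\kappa}\Big)E^2.$$

By Lemma 1, the server's direction differs from $V$ by at most $4mG$. Since $48m/r\le\varepsilon/2$,
$$\|x^t-x^*\|\le\Big(1-\frac1{12\kappa}\Big)\|x^{t-1}-x^*\|+\frac1{12\kappa}\cdot\frac{\varepsilon G}{2\mu}.$$
By induction, the iterates stay within $3G/\mu$ of $x^*$, and
$$\|x^T-x^*\|\le\big(3e^{-T/(12\kappa)}+\varepsilon/2\big)G/\mu\le\varepsilon G/\mu.$$
The total of $(T+1)K_0$ rounds gives the claim for Algorithm 1.

**The one-phase version.** Each client uses $f_i$ as its payload, and we apply Lemma 1 once with $\delta=1/8$. After choosing a roster, the server replaces any payload violating Assumption 1 by $f_0$. It then computes all the payloads of Algorithm 1 itself, using this roster throughout. The analysis above is unchanged, and (5) gives (6). □

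## Appendix III: Proof of Theorem 3

Suppose $K<1/(4\pi(r))$. By (7) and Lemma 2 with $m=r$, on some instance the error is at least $rG/\mu$ with probability greater than $1/4$. This proves the lower bound.

For the upper bound, every active regular client sends $a_i=\arg\min f_i$. The server waits for a round in which some received vector is within $2G/\mu$ of more than $q$ of that round's vectors, counted with multiplicity and including itself. It outputs that vector.

One of those vectors is regular, so the error is at most $3G/\mu$. The condition is met whenever more than $q$ regular clients are active. After $K=\lceil2/\pi(r)\rceil$ rounds, the failure probability is therefore at most $(1-\pi(r))^K\le e^{-2}<1/4$. □
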